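# Learning Representations from Few Noisy Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation shared by many tasks can sometimes be learned from datasets too small to solve any single task. For halfspaces over a $k$-dimensional linear representation, $k+2$ examples per task are known to suffice if some representation makes no errors. We study what happens when the best representation has error $\eta>0$, with no assumption on the inputs or the noise. With $n$ examples per task and enough tasks, the minimax error lies between constant multiples of $\eta+\Psi$ and $k\eta+\Psi$, where $\Psi=\eta^{1/(k+1)}(k/n)^{2k/(k+1)}$. In particular, error $O(k\eta)+\varepsilon$ takes $\Theta(k/\sqrt\varepsilon)$ examples per task, whereas solving a task takes order $k/\varepsilon$ even without noise. We also determine how tasks can be traded for examples. Finally, we prove that if the factor $k$ is replaced by any constant, then nearly $1/\varepsilon$ examples per task are needed.

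## 1 Introduction

Data often come from many sources, such as users or hospitals, each of which contributes only a few examples. In learning-to-learn [4], the sources are random tasks, and the aim is a representation on which a new task can be solved accurately. More tasks are usually easier to obtain than more examples from a given task. It is therefore important to know how small the individual datasets can be.

Existing guarantees are of three kinds: (i) distribution-free bounds in which each dataset is large enough to solve its own task, given the representation [1, 11]; (ii) sharper bounds under assumptions on the inputs, the noise and the diversity of the tasks [8, 16]; (iii) distribution-free bounds for very small datasets, which assume that some representation makes no errors [1, 2].

These results leave open what very small datasets can achieve when the best representation is good but imperfect. The difficulty is that a representation of error $\varepsilon$ usually makes no visible mistake on far fewer than $1/\varepsilon$ examples. Evidence against it is then rare, and a few noisy tasks can produce more evidence against the best representation.

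Our main result is a minimax rate for this problem, for halfspaces over linear representations. When the noise is small, it is tight up to absolute constants, jointly in the noise level, the width of the representation, the sample size and the number of tasks. It shows that $1/\sqrt\varepsilon$ examples per task can do the work of $1/\varepsilon$, at the price of an approximation factor linear in the width. We also show that no constant factor allows any polynomial saving. Our method replaces the error of a representation by a low-degree moment of the task distribution, which can be estimated without bias and averaged over tasks.

Sec. 2 reviews earlier work. Sec. 3 describes the setting and the method. Sec. 4 states the learning bound, Sec. 5 proves the lower bounds, and Sec. 6 lists the questions that remain.

## 2 Related work

The closest work is that of Aliakbarpour et al. [1], who ask for the least number of examples per task that permits learning from finitely many tasks. For representations of width $k$, they show that $k+2$ examples suffice in the noiseless case, by minimizing the fraction of non-separable datasets. With noise, they minimize the training error and use about $k/\varepsilon^2$ examples for excess error $\varepsilon$. Alon et al. [2] characterize when a bounded number of examples suffices for empirical risk minimization over a finite family of classes. They treat the noiseless case and leave the agnostic case open.

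Our upper bound uses tools from random linear programming. The exact law of the violation probability is due to Campi and Garatti [7], and padding a basis to a fixed size appears in Gärtner and Welzl [9]. Related identities for simplices containing the origin were studied by Wagner and Welzl [18]. We combine these ideas with a Jackson kernel and a bound on the influence of noisy examples.

Polynomial approximation and moment matching are standard in functional estimation [19]. In [15, 17] they give a trade-off between sample size and the logarithm of population size for populations of coins. The rate $k/\sqrt\varepsilon$ also appears in quantum PAC learning [12], under a different form of access to the data.

Our second lower bound needs distributions with equal low-order marginals that are separated by a short certificate. Such distributions are dual to lower bounds on approximate degree [5]. Our construction is a variant of the hardness amplification of Bun and Thaler [6] and Sherstov [13], with a dual polynomial in the style of Špalek [14]. We prove it in full because we need the certificates to be described by linear equations. The passage to sparse solutions of linear systems, and the amplification of the gap by self-composition, follow Arora et al. [3].

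## 3 Method

A task is a distribution $\mu$ on $\mathbb R^d\times\{-1,1\}$, and a representation is a matrix $A\in\mathbb R^{k\times d}$ with $k\le d$. Its error is
$$e(A,\mu)=\inf_f\Pr_{(x,y)\sim\mu}[f(Ax)\ne y],$$
where $f$ ranges over affine halfspaces on $\mathbb R^k$. For a meta-distribution $\rho$ over tasks, the transfer risk is $\mathcal R_\rho(A)=\mathbb E_{\mu\sim\rho}\,e(A,\mu)$. We write $\mathrm{opt}(\rho)=\inf_A\mathcal R_\rho(A)$.

A learner receives $n$ independent examples from each of $T$ independent tasks and returns a representation $\hat A$. It may be randomized. We study
$$\mathcal R^*(n,T,\eta)=\inf_{\text{learner}}\ \sup_{\rho:\ \mathrm{opt}(\rho)\le\eta}\ \mathbb E\,\mathcal R_\rho(\hat A).$$
Throughout, $n\ge k+2$ and
$$D=k+1,\qquad L=\min\{n,\lceil\ln T\rceil\},\qquad s=\frac{k^2}{nL}.$$

**A random linear program.** Fix $A$ and $\mu$, and map each example to $z=y(Ax,1)\in\mathbb R^D$. A set of examples is *separable* if some $w$ has $\langle w,z\rangle>0$ for all of them. A finite set that is correctly classified by a halfspace is separable, as one sees by slightly shifting the intercept.

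One example $v$ serves as an *anchor*. The others receive independent uniform marks $u\in[0,1]$ and are grouped into *batches* of size $b$. The *priority* of a batch is its first mark. For a finite set $B$ of batches and $\xi>0$, consider
$$\max\ t\quad\text{s.t.}\quad t\le1,\quad\langle w,v\rangle=1,\quad\langle w,z\rangle\ge t-\xi u\ \text{ for all }(z,u)\text{ in }B.\tag{1}$$
This program is feasible and bounded. By its solution we mean the unique maximizer with the smallest $\|w\|$. A batch is *slack* for $B$ if all its inequalities hold strictly at this solution.

Let $B$ consist of $D$ random batches. A further batch *respects* $B$ if, for all sufficiently small $\xi$, it is slack for $B$ and has lower priority than every slack member of $B$. Let $V$ be the probability, given $v$ and $B$, that a fresh batch does not respect $B$. Let $\chi$ be the indicator that $v$ and the examples in $B$ are not separable.

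**The statistic.** For an integer $m\ge1$, define
$$\varphi(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^{8D},\qquad Z=\int_0^1\varphi(t)\,d(t^D),\qquad G=\frac{\mathbb E[\chi\,\varphi(V)]}{Z}.$$
We will see that $G$ tests whether $e(A,\mu)$ exceeds the *scale* $\lambda=1/(m^2b)$.

We have $\varphi(t)=(U_{m-1}(\sqrt{1-t})/m)^{8D}$, where $U_{m-1}$ is the Chebyshev polynomial of the second kind. Hence $\varphi(t)=\sum_{j\le4D(m-1)}c_j(1-t)^j$, and
$$\hat G=\frac\chi Z\sum_jc_j\,\mathbf 1\{\text{the first $j$ further batches all respect }B\}$$
is an unbiased estimate of $G$ from at most $4Dmb$ examples. The cost is linear in $m$ while the resolution is quadratic in $m$. This is the source of the saving.

**The learner.** Suppose that $L\ge800D$. Let $m_*$ and $b_*$ be the largest powers of two not exceeding $L/(100D)$ and $n/L$, respectively. We use the pairs
$$(m,b)=(8,1),(16,1),\dots,(m_*,1),(m_*,2),\dots,(m_*,b_*).$$
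Their scales are distinct powers of two, with consecutive ratios at most 4. The largest is $1/64$, and the smallest satisfies $\lambda_*\le4\cdot10^5s$.

For each scale, compute independent estimates $\hat G_\lambda,\hat G'_\lambda$ from the two halves of the dataset, and set
$$\hat q(A)=\lambda_*\hat G_{\lambda_*}+\sum_\lambda\lambda\,\hat G_\lambda\hat G'_\lambda.$$
If $L<800D$, let $\hat q(A)$ instead indicate that the first $k+2$ examples are not separable. In both cases the learner minimizes the average of $\hat q(A)$ over the $T$ tasks. It does not need to know $\eta$.

## 4 Learning bound

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that the following holds. Let $k\ge1$, $n\ge k+2$, $\eta\in(0,1/2]$ and $T\ge(2^kdn/\eta)^{C_0}$. If $\mathrm{opt}(\rho)\le\eta$, the learner of Sec. 3 satisfies*
$$\mathbb E\,\mathcal R_\rho(\hat A)\le C\Big(k\eta+\eta^{\frac1{k+1}}s^{\frac k{k+1}}\Big).\tag{2}$$
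*Conversely, if $d\ge2k^2$, then*
$$\mathcal R^*(n,T,\eta)\ge c\Big(\eta+\eta^{\frac1{k+1}}s^{\frac k{k+1}}\Big).\tag{3}$$

**Proof.** We prove (2) here and (3) in Sec. 5. Write $e=e(A,\mu)$ and $q=q(A,\mu)=\mathbb E[\hat q(A)\mid\mu]$. We claim that, for an absolute constant $C'$,
$$0\le q\le565De,\qquad e\le C'\big(q+s^{1-1/D}q^{1/D}\big).\tag{4}$$

Take $C_0$ large enough that $\ln T\ge800D$. If $L<800D$, then $L=n$ and $s\ge1600^{-2}$. Lemma 5(i) and (ii) in the appendix, with $b=1$, give $q\ge e^D$. A union bound gives $q\le(D+1)e$. So (4) holds in this case.

Otherwise $q=\lambda_*G_{\lambda_*}+\sum_\lambda\lambda G_\lambda^2$, and we apply Lemma 6 in the appendix. With $x=113De$, its first bound gives
$$q\le x+\sum_{\lambda\le x}\lambda+\sum_{\lambda>x}x^2/\lambda\le5x.$$
If $e\ge20\lambda_*$, some scale lies in $[e/80,e/20]$, and the second bound gives $q\ge e/320$. If $e<20\lambda_*$, the third bound gives
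$$e\le20\min\{e,\lambda_*\}\le30000\,\lambda_*^{1-1/D}q^{1/D}.$$
This proves (4).

We turn to uniform convergence. By the Chebyshev recurrence, the absolute values of the coefficients of $U_{m-1}$ sum to at most $3^m$. Together with the lower bound on $Z$ in (7), this gives $|\hat G|\le\exp(11Dm)$ for $m\ge8$. Hence $|\hat q|\le T^{1/4}$.

The value $\hat q(A)$ is determined by $O(n^2)$ predicates of the form "is separable" or "respects". Each is a first-order formula over the reals in $A$ and the marked data. It has $O(k)$ quantified variables, a bounded number of quantifier alternations, and $O(n)$ polynomial inequalities of bounded degree. By Goldberg and Jerrum [10], such a formula defines a class, indexed by $A$, of VC dimension $(dn)^{O(1)}$. Sauer's lemma, symmetrization and the maximal inequality for finite classes give
$$\mathbb E\sup_A\Big|\frac1T\sum_{i=1}^T\hat q_i(A)-\mathbb E_{\mu\sim\rho}\,q(A,\mu)\Big|\le T^{1/4}\sqrt{\frac{(dn)^{O(1)}\ln T}T}\le\eta$$
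for large enough $C_0$.

Therefore $\mathbb E\,q(\hat A,\mu)\le565D\eta+2\eta$, where $\mu$ is a new task. The second bound in (4) is concave and increasing in $q$, and $(567D)^{1/D}$ is bounded. Jensen's inequality gives (2). ∎

**Corollary 2.** *There is an absolute constant $C_1$ with the following property. Let $C_1k\le\alpha\le C_12^k$, $d\ge2k^2$ and $\varepsilon\in(0,1/2]$. The least $n\ge k+2$ for which some learner, with finitely many tasks, guarantees*
$$\mathbb E\,\mathcal R_\rho(\hat A)\le\alpha\,\mathrm{opt}(\rho)+\varepsilon\quad\text{for all }\rho$$
*is $\Theta(k/\sqrt\varepsilon)$, with absolute constants.*

**Proof.** Extra tasks can be ignored, so we may take $T$ large and $s=k^2/n^2$. The right side of (2) is at most $C(2k\eta+s)$. Taking $\eta=\max\{\mathrm{opt}(\rho),\varepsilon/(4Ck)\}$ shows that $s\le\varepsilon/(2C)$ suffices. Conversely, (3) with $\eta=\varepsilon/\alpha$ forces $s\le(2/c)^{1+1/k}\alpha^{1/k}\varepsilon=O(\varepsilon)$. ∎

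Several comments are in order.

1. Bounds (2) and (3) agree up to an absolute constant whenever $\eta\le s/k$. For fixed $k$, they agree up to a constant at every noise level.
2. By standard relative deviation bounds, minimizing the training error gives $2\eta+O(k\ln n/n)$ with enough tasks. Our method gives $O(k\eta+k^2/n^2)$.
3. In the range of the theorem, the rate depends on the data through $n\min\{n,\ln T\}$. Squaring the number of tasks is worth as much as doubling every dataset, until $T=\exp(n)$. Further tasks do not improve the rate.

## 5 Lower bounds

Both constructions split the input into $N=2k$ blocks of $k$ coordinates and hide which block is the good one. Any further coordinates are zero.

Fix linear maps $\pi_1,\dots,\pi_N$ on $\mathbb R^d$. We say that $A$ *favours* $j$ if some $w$ in its row space satisfies $\|\pi_jw\|>N\|\pi_iw\|$ for all $i\ne j$.

**Lemma 3.** *A representation favours at most $k$ indices.*

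**Proof.** For each favoured $j$, choose a vector $w^j$ as above with $\|\pi_jw^j\|=1$. Suppose that $\sum_i a_iw^i=0$ nontrivially, and let $j$ maximize $|a_j|$. Applying $\pi_j$ gives $|a_j|\le\sum_{i\ne j}|a_i|/N<|a_j|$. So the vectors are linearly independent. ∎

**Proof of (3).** The task with $x=0$ and $\Pr[y=-1]=\eta$ shows that $\mathcal R^*\ge\eta$. This suffices when $\eta>s$, so assume $\eta\le s$.

*Tasks.* A task has a type $j\in[N]$ and a rate $a\in[0,1]$. It also has independent parameters $\beta_1,\dots,\beta_N$, drawn once, uniformly from $[-2,-1]^k$.

With probability $1-a$, an example is $(0,+1)$. Otherwise it is *special*. Its label $y$ is then uniform, and its $i$-th block is
$$\big(x_i',\ \langle\beta_i,(x_i',1)\rangle+o_i\big),\qquad x_i'\sim\mathcal N(0,I_{k-1}).$$
The offsets are $o_j=\zeta^2y$ and, independently, $o_i\sim\mathcal N(0,\zeta^2)$ for $i\ne j$. Here $\zeta\le1/(2N)$ will be chosen small.

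On this task, projection on block $j$ has error zero, and every representation has error at most $a$. Let $\pi_i$ extract the last coordinate of block $i$, and suppose that $A$ does not favour $j$. On a special example, a halfspace with normal $w$ in the row space of $A$ has score $S+\zeta^2y\,\pi_jw$, with $S$ independent of $y$. If $\pi_jw\ne0$, then $S$ contains an independent Gaussian term with standard deviation at least $\zeta|\pi_jw|/N$. The prediction therefore depends on $y$ with probability at most $N\zeta$. Thus $A$ has error at least $a/4$.

*Sample laws.* The law of $n$ examples, averaged over the $\beta_i$, is a polynomial in the rate:
$$Q(a,j)=\sum_{i=0}^na^i\Delta_i(j),\qquad\|\Delta_i(j)\|\le2^i\binom ni.$$
Here the norm of a signed measure is its total absolute mass. The coefficient $\Delta_i(j)$ involves only the joint laws of at most $i$ special examples.

Consider at most $k$ special examples, and condition on their labels, offsets and vectors $x_i'$. In each block, their last coordinates are the image of $\beta_i$ under an almost surely surjective linear map, translated by the offsets. This image has a density, and translation is continuous in $L^1$. By dominated convergence, for $i\le k$ the measure $\Delta_i(j)$ converges in norm as $\zeta\to0$, and the limit does not depend on $j$.

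*Cancelling the higher moments.* Put
$$a_0=\frac{\eta^{1/D}s^{k/D}}{20000},\qquad a_1=\frac s{200},\qquad a_2=\frac L{100n}.$$
Then $a_0\le a_1$ and $a_1/a_2=k^2/(2L^2)\le1/2$.

Let $p$ be a polynomial of degree at most $L$ that is divisible by $a^k$ and bounded by 1 on $[a_1,a_2]$. When this interval is rescaled to $[-1,1]$, the complex disc $|a|\le a_1$ lies within distance $4k^2/L^2$ of an endpoint. Bernstein's inequality (6) gives $|p|\le\exp(3k)$ on the disc. By the Schwarz lemma,
$$|p(a_0)|\le\exp(3k)(a_0/a_1)^k\le\kappa,\qquad\text{where }\kappa=4^{-k}(\eta/s)^{k/D}.$$
By the Hahn–Banach theorem, evaluation of these polynomials at $a_0$ is represented by a signed measure on $[a_1,a_2]$ of norm at most $\kappa$. Multiplying it by $a_0/a$ gives a signed measure $\sigma=\sigma^+-\sigma^-$ with
$$\int a^i\,d\sigma=a_0^i\quad(k<i\le L),\qquad\|\sigma\|\le\kappa,\qquad\int a\,d|\sigma|\le a_0\kappa.\tag{5}$$

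*Meta-distributions.* Let $\rho_j$ draw the rate and the type from
$$\tfrac12\Big[(\delta_{a_0}+\sigma^-)\otimes\delta_j+\sum_{i\ne j}\sigma^+\otimes\delta_i\Big],$$
with the remaining probability on rate zero. This is possible because $N\kappa\le1$. Projection on block $j$ shows that $\mathrm{opt}(\rho_j)\le Na_0\kappa\le\eta$. A representation that does not favour $j$ has risk at least $a_0/8$.

Under $\rho_j$, the law of a dataset is $\frac12[Q(a_0,j)-\int Q(a,j)\,d\sigma]$ plus a measure that does not depend on $j$. The terms with $i\le k$ agree across $j$ to any desired accuracy once $\zeta$ is small. The terms with $k<i\le L$ vanish by (5). Terms with $i>L$ occur only when $L\ge\ln T$, and their total norm is at most
$$\sum_{i>L}\binom ni(2a_2)^i\le\sum_{i>L}18^{-i}\le\frac1{100T}.$$

So for small $\zeta$, the laws of the whole training data under the different $\rho_j$ are within total variation distance $0.1$ of each other. By Lemma 3, the learner favours a uniformly random $j$ with probability at most $0.6$. Its expected risk is therefore at least $a_0/20$ for some $j$. ∎

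We next show that the factor $k$ in (2) cannot be replaced by a constant.

**Theorem 4.** *For every $\alpha\ge1$ and $\delta>0$ there is a constant $C$ such that the following holds for all large $n$. There are $k\le\ln^Cn$ and $\eta\in[n^{-1-\delta},1/2]$ for which, with $d=2k^2$,*
$$\mathcal R^*(n,T,\eta)\ge\alpha\eta\qquad\text{for every }T.$$

It follows that no learner achieves $O(\mathrm{opt})+\mathrm{poly}(k)\,n^{-1-\delta'}$ for any $\delta'>0$. With a constant approximation factor, minimizing the training error already attains the best exponent of $n$.

**Proof.** For a distribution $\nu$ on a finite set $\mathcal Z\subset\mathbb R^k\setminus\{0\}$, let $\mathrm{depth}(\nu)$ be the minimum of $\nu\{z:\langle w,z\rangle<0\}$ over vectors $w$ orthogonal to no element of $\mathcal Z$.

Proposition 10 in the appendix provides $k$, $\eta$, $\mathcal Z$, a number $\Delta\in[6\alpha\eta,1/2]$, and finitely supported priors $\Pi_0,\Pi_1$ over such distributions. The priors induce the same law on $n$ samples. Under $\Pi_1$ the mean depth is at most $\eta$. Under $\Pi_0$ the depth is at least $\Delta$ with probability at least $1-n^{-1/2}$.

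A task from $\rho_j$ consists of independent $\nu_j\sim\Pi_1$ and $\nu_i\sim\Pi_0$ for $i\ne j$. An example has a uniform label $y$ and blocks
$$y\exp(\theta_i)\,O_iz_i,\qquad i\in[N].$$
Here $z_i\sim\nu_i$, $\theta_i$ is uniform on $[0,S]$, and $O_i-I$ has independent entries uniform on $[-\zeta,\zeta]$. These variables are drawn independently for every block and example. The law of a dataset does not depend on $j$.

For small $\zeta$, the matrix $O_j$ does not change the signs given by an optimal $w$ for $\nu_j$. Hence $\mathrm{opt}(\rho_j)\le\eta$. For any $w_i\ne0$, the vector $O_i^\top w_i$ has a density, so $\Pr[\langle w_i,O_iz_i\rangle<0]\ge\mathrm{depth}(\nu_i)$.

Now fix a nonconstant halfspace with blocks $w_i$ and intercept $w_0$. Assign size $\exp(\theta_i)\|w_i\|$ to block $i$ and size $|w_0|$ to the intercept. Uniformly over unit vectors $u$ and $z\in\mathcal Z$, the variable $\langle u,O_iz\rangle$ is bounded and has bounded density. So there is $\Gamma\ge1$ such that its modulus never exceeds $\Gamma$ and is below $1/\Gamma$ with probability at most $\Delta/40$.

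For large $S$, uniformly over halfspaces, the largest size exceeds all the others by a factor $2N\Gamma^2$, except with probability $\Delta/40$. The term of largest size therefore determines the prediction, except with probability $\Delta/20$.

Let $\pi_i$ be the projection on block $i$. If $A$ does not favour $j$, then for any halfspace over $A$, block $j$ has the largest size with probability at most $1/2+(\ln N)/S\le0.55$. The intercept alone has error $1/2$. So whenever all $\nu_i$ with $i\ne j$ have depth at least $\Delta$, every halfspace over $A$ has error at least $0.4\Delta$. This event has probability $1-o(1)$, and hence $\mathcal R_{\rho_j}(A)\ge\Delta/3$. By Lemma 3, the expected risk is at least $\Delta/6$ for some $j$. ∎

## 6 Conclusion

We have determined how noise limits representation learning from small datasets, up to absolute constants at low noise and up to a factor $O(k)$ in general. Two questions remain. The best approximation factor compatible with $\mathrm{poly}(k)/\sqrt\varepsilon$ examples per task is unbounded and is $O(k)$, but we have not determined its growth. Our bounds are also purely statistical, and it would be useful to find conditions under which the objective of Sec. 3 can be minimized efficiently.

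## Appendix

Appendix A analyses the statistic $G$, and Appendix B constructs the priors used in Theorem 4. We use three classical inequalities.

- **Chernoff.** A sum of independent $[0,1]$-valued variables exceeds $a$ with probability at most $2^{-a}$, provided $a$ is at least six times its mean.
- **Markov.** If $p$ has degree $r$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le r^2$ on that interval.
- **Bernstein.** For the same $p$, at any complex point within distance $x$ of an endpoint,
$$|p|\le\big(1+x+\sqrt{2x+x^2}\big)^r\le\min\{\exp(r\sqrt{2x}),\,(2+2x)^r\}.\tag{6}$$

## A Properties of the random linear program

Write $e=e(A,\mu)$ and $e_b=1-(1-e)^b$.

**Lemma 5.** *The following hold conditionally on the anchor, for $t\in[0,1]$.*

*(i) $\Pr[V\le t]=t^D$.*

*(ii) If $V<e_b$, then $\chi=1$.*

*(iii) Let $\mathcal N$ be a set of batches of probability $p$, and let $I_1$ be the first batch of $B$. Then $\Pr[I_1\in\mathcal N,\ V\le t]\le p\,t^{D-1}$.*

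**Proof.** Let $S$ consist of $r\ge D$ independent batches. We first show that, almost surely, exactly one $D$-subset of $S$ is respected by all the other batches. We call it the *basis* of $S$.

The variables of (1) range over an affine space of dimension $D$. Any $D+1$ of the functions $\langle w,z_i\rangle-t$ therefore satisfy a nontrivial relation $\sum_ia_i(\langle w,z_i\rangle-t)=a_0$ on this space. If all these constraints are tight, then $-\xi\sum_ia_iu_i=a_0$. Almost surely, this holds for at most one $\xi$. So for all small $\xi$, at most $D$ members of $S$ are not slack for $S$.

Fix such a $\xi$. Complete the non-slack batches to a $D$-subset using the slack batches of highest priority. By convexity, deleting slack batches does not change the solution, so every other batch satisfies both conditions for respecting this subset. Conversely, any $D$-subset with that property has the same solution as $S$, and so must be this subset. The conditions are semialgebraic in $\xi$, hence constant for small $\xi$. This proves the claim.

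(i) Uniqueness of the basis gives $\binom rD\mathbb E(1-V)^{r-D}=1$ for all $r\ge D$. These are the moments of the law $d(t^D)$, and moments determine a measure on $[0,1]$.

(ii) If $\chi=0$, the value of (1) is at least some $t_0>0$ for every $\xi$. A batch that respects $B$ is then correctly classified by the solution $w_\xi$ for all small $\xi$. For each $\xi$, a fresh batch is correctly classified with probability at most $(1-e)^b$. Fatou's lemma gives $1-V\le(1-e)^b$.

(iii) Let $I_0$ be a fresh batch, and define
$$F(t)=\Pr[I_1\in\mathcal N,\ V\le t],\qquad\omega(dt)=\Pr[I_0\in\mathcal N,\ I_0\text{ does not respect }B,\ V\in dt].$$
By uniqueness, $I_0$ belongs to the basis of $S\cup\{I_0\}$ exactly when it does not respect the basis of $S$. Intersect this event with $\{I_0\in\mathcal N\}$ and compute its probability in both ways. With $j=r-D$, we get
$$\binom r{D-1}\int(1-t)^{j+1}\,dF(t)=\binom rD\int(1-t)^j\,\omega(dt).$$
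Integration by parts turns this into $D\int(1-t)^jF(t)\,dt=\int(1-t)^j\,\omega(dt)$ for all $j\ge0$. Hence $DF(t)\,dt=\omega(dt)$. By (i), $\omega(dt)\le p\,d(t^D)$. The claim follows because $F$ is right-continuous and $F(1)=p$. ∎

**Lemma 6.** *Let $m\ge8$ and $\lambda=1/(m^2b)$. Then*
$$G\le\min\Big\{1,\frac{113De}\lambda\Big\},\qquad G\ge\frac12\ \text{ if }e\ge20\lambda,\qquad G\ge\Big(\frac{\min\{e/\lambda,1\}}{1500}\Big)^D.$$

**Proof.** Put $\gamma=(2/\pi)^8$, $t_0=\gamma/m^2$ and $t_1=\sin^2(\pi/m)\in[4/m^2,10/m^2]$. The kernel $\varphi$ decreases from 1 to 0 on $[0,t_1]$. It is at least $\gamma^D$ on $[0,1/m^2]$, and it is at most $(m^2t)^{-4D}$ everywhere. Hence $Z_1=\int_0^{t_1}\varphi\,d(t^D)$ is at least $t_0^D$, and
$$\varphi^*(t)=\varphi(t)\mathbf 1\{t\le t_1\}+\max\{4,m^2t\}^{-4D}$$
is a nonincreasing majorant of $\varphi$. The integral of its second term against $d(t^D)$ is at most $\frac43(64m^2)^{-D}\le t_0^D$. Therefore
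$$t_0^D\le Z_1\le Z\le\int\varphi^*\,d(t^D)\le2Z_1\le2(10/m^2)^D.\tag{7}$$
Replace $\varphi^*$ by $\min\{1,\varphi^*\}$, which is still a nonincreasing majorant. Splitting the integral at $t_0$ gives
$$\int\varphi^*\,d(t^{D-1})\le t_0^{D-1}+2Z/t_0\le3Z/t_0\le112m^2Z.$$

Fix a halfspace of error $e'$. If $\chi=1$, it errs on the anchor or on one of the $D$ batches. Apply Lemma 5(i) to the first case, and Lemma 5(iii) with $p\le be'$ to the second. This gives
$$\mathbb E[\chi\varphi(V)]\le e'Z+Dbe'\int\varphi^*\,d(t^{D-1}).$$
Letting $e'\downarrow e$ gives $G\le113De/\lambda$. Lemma 5(i) also gives $G\le1$.

Lemma 5(i) and (ii) give $G\ge Z^{-1}\int_0^{e_b}\varphi\,d(t^D)$, and we have $e_b\ge\min\{be,1\}/2$. If $e\ge20\lambda$, then $e_b\ge t_1$, so $G\ge Z_1/Z\ge1/2$. In general the integral is at least $\gamma^D\min\{e_b,m^{-2}\}^D$, and (7) gives the last bound. ∎

## B Indistinguishable distributions with different depths

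Apart from $n,k,\eta,\Delta,\alpha,\delta$ and $\mathcal Z$, notation in this section is local. Fix an integer $h\ge1$. Let $M=2^\ell$ be large, and let $\Lambda=\lceil200\ln M\rceil$. A function of a string has *degree* at most $r$ if it is a sum of functions that each depend on at most $r$ entries.

Define alphabets $\Sigma_0=\{0,1\}$ and $\Sigma_{j+1}=\{0,1\}^2\times\{0,1\}^\ell\times\Sigma_j$. The level-0 *certificate* is the single symbol 1. A level-$(j+1)$ certificate is obtained from a level-$j$ certificate by replacing each symbol $g$ with a pair
$$(01,i,g'),\qquad(10,i,g\oplus g'),\tag{8}$$
where $i$ and $g'$ may be chosen freely for each symbol. A string *contains* a certificate if all the symbols of the certificate occur in it.

**Lemma 7.** *For every integer $J\ge2$, there are distributions $\mu_0$ on $[0,J^{10}]$ and $\mu_1$ on $[1,J^{10}]$ with the same first $J$ moments, mean at most 8, and $\mu_0(\{0\})\ge1-8J^{-6}$.*

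**Proof.** Take the nodes $0$, $1$ and $x_i=J^6i^4$ for $i\in[J]$. The divided-difference weights $\omega(x)\propto\prod_{x'\ne x}(x-x')^{-1}$ annihilate polynomials of degree at most $J$. Normalize them so that $\omega(0)=1$. Then $\omega(1)<0$ and
$$|\omega(x_i)|=\frac1{x_i-1}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\prod_{j\ne i}\frac{j^2}{j^2+i^2}\le\frac{2^{3-i}}{x_i}.$$
Let $\mu_0$ and $\mu_1$ be the normalized positive and negative parts of $\omega$. ∎

We encode a string $g\in\Sigma_j^m$, with $m\le M$, as a random string $\mathrm{Enc}(g)\in\Sigma_{j+1}^{\Lambda m}$ in three steps.

1. For each position $i$, split $g_i$ as in (8), with an independent uniform $g'$.
2. Give the resulting $2m$ symbols independent weights $W_a\sim\mu_1$.
3. Draw $\Lambda m$ independent symbols, choosing symbol $a$ with probability $W_a/(100m)$ and the zero symbol otherwise. If $\sum_aW_a>100m$, which we call *overflow*, output the zero string instead.

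If $g$ contains no certificate, then neither does $\mathrm{Enc}(g)$. If $g$ contains one and there is no overflow, then so does $\mathrm{Enc}(g)$, except with probability at most $2m\exp(-\Lambda/100)\le2/M$.

**Lemma 8.** *Suppose that $J\ge\Lambda^2$ and $x=mJ^{-12}\ge1$. Then overflow has probability at most $1/M$. Moreover, for every function $p$ of degree at most $\Lambda Jx$ with $|p|\le1$, there is a function $p'$ of degree at most $2\Lambda^2x$ such that $|\mathbb E\,p(\mathrm{Enc}(g))-p'(g)|\le1/M$ for all $g$.*

**Proof.** By Chernoff's inequality, overflow has probability at most $2^{-96J^2x}$.

Without overflow, the expectation of $p$ given the weights is a polynomial $F_g(W)$ of degree at most $\Lambda Jx$, bounded by 1. Extend this polynomial to all $W$. Applying (6) along rays gives
$$|F_g(W)|\le(4J^{10})^{\Lambda Jx}\le\exp(J^2x/100)\qquad\text{on }[0,J^{10}]^{2m}.$$
Thus $\mathbb E\,p(\mathrm{Enc}(g))$ differs from $\int F_g\,d\mu_1^{\otimes2m}$ by at most $2^{-90J^2x}$.

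Call position $i$ *revealed* if both of its weights are nonzero. Each of $g'$ and $g_i\oplus g'$ is uniform on its own, so $F_g(W)$ depends on $g$ only through the revealed positions.

Now expand
$$\mu_1^{\otimes2m}=\sum_{S\subseteq[2m]}(\mu_1-\mu_0)^{\otimes S}\otimes\mu_0^{\otimes S^c}.$$
By Lemma 7, terms with $|S|>\Lambda x$ annihilate $F_g$. The other terms have total norm at most $(1+4m)^{\Lambda x}\le\exp(\Lambda^2x/100)$.

Under the normalized absolute value of any of these terms, the weights outside $S$ are independent with law $\mu_0$. They reveal at most $64x$ positions on average, and the weights in $S$ sum to at most $m$. By Chernoff's inequality, more than $2\Lambda^2x$ positions are revealed with probability at most $2^{-\Lambda^2x}$, and overflow has probability at most $2^{-96J^2x}$.

Define $p'(g)$ by integrating $F_g$ against these terms, restricted to weights that reveal at most $2\Lambda^2x$ positions. This function has the required degree. Its error is at most
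$$2^{-90J^2x}+\exp(\Lambda^2x/100)\big(2^{-\Lambda^2x}+2^{-90J^2x}\big)\le1/M.\qquad∎$$

**Corollary 9.** *Let $\vartheta=0.96$. For large $M$, there are distributions $P_0,P_1$ on $\Sigma_h^M$ with the same marginals on every set of at most $M^{1-\vartheta^h}$ positions. A string contains a certificate with probability at most $M^{-1/2}$ under $P_0$, and at least $1-M^{-1/2}$ under $P_1$.*

**Proof.** Set $m_j=\Lambda^j\lfloor M/\Lambda^h\rfloor$ and $J_j=\lceil M^{\vartheta^j/13}\rceil$. Call two laws *$(r,\gamma)$-close* if their expectations differ by at most $\gamma\|p\|_\infty$ for every $p$ of degree at most $r$.

Start with two strings of length $m_0$: the zero string, and a string of independent Bernoulli$(\Lambda/m_0)$ entries. The expectation of $p$ is a polynomial in the Bernoulli parameter, bounded by $\|p\|_\infty$ on $[0,1]$. By Markov's inequality for polynomials, the two laws are $(M^{0.12},M^{-0.7})$-close.

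Encode both strings $h$ times, using $J_j$ at step $j$. By Lemma 8, step $j$ turns closeness at degree $2\Lambda^2m_{j-1}J_j^{-12}$ into closeness at degree $m_jJ_j^{-11}$, and adds $O(1/M)$ to $\gamma$. The degree required at the first step is below $M^{0.12}$. Successive steps fit together because $12\vartheta>11$.

After padding with zeros, we obtain laws $Q_0,Q_1$ that are $(M^{1-\vartheta^h},2M^{-0.7})$-close. A certificate never occurs under $Q_0$, and it occurs with probability $1-O(1/M)$ under $Q_1$.

By the Hahn–Banach theorem, some signed measure $\sigma$ of norm at most $2M^{-0.7}$ agrees with $Q_0-Q_1$ on functions of this degree. Let $P_0$ and $P_1$ be the normalizations of $Q_0+\sigma^-$ and $Q_1+\sigma^+$. ∎

**Proposition 10.** *Fix $\alpha\ge1$ and $\delta>0$. For large $n$, there are $k\le\ln^{O(1)}n$, $\eta\ge n^{-1-\delta}$, $\Delta\in[6\alpha\eta,1/2]$, and finitely supported priors $\Pi_0,\Pi_1$ over distributions on a finite set $\mathcal Z\subset\mathbb R^k\setminus\{0\}$, such that*
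$$\mathbb E_{\Pi_0}\nu^{\otimes n}=\mathbb E_{\Pi_1}\nu^{\otimes n},\qquad\mathbb E_{\Pi_1}\mathrm{depth}(\nu)\le\eta,\qquad\Pr_{\Pi_0}[\mathrm{depth}(\nu)<\Delta]\le n^{-1/2}.$$

**Proof.** Choose $h$ with $1/(1-\vartheta^h)<1+\delta$. Let $M$ be the least power of two with $M^{1-\vartheta^h}\ge n$. Constants below may depend on $\alpha$ and $\delta$.

*A polytope for each string.* A *witness* lists the symbols at all nodes of the binary tree that generates a certificate, together with a position for each leaf. It is valid for $g\in\Sigma_h^M$ if the root is 1, the relations (8) hold, and each leaf occurs in $g$ at its stated position. The first two requirements consist of equations in at most three bits each.

A witness has $O(\ell)$ bits. Split each symbol and each position into chunks of at most $\ell/20$ bits, giving $R=O(1)$ chunks in total. By the Gilbert–Varshamov bound, we can encode each chunk with a binary code of length $r=\lfloor\ell/3\rfloor$ and distance at least $r/4$. Put $K=Rr$ and $f=\lfloor r/(100R^2)\rfloor$.

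For each chunk $c$ and each $j\in[r]$, introduce variables $x_{c,j,0},x_{c,j,1}\ge0$ with sum 1. For $u\in\{0,1\}^r$, let $d_c(u)=\sum_jx_{c,j,1-u_j}$. This linear function is the $\ell_1$ distance from $(x_{c,j,1})_j$ to $u$. Let $\mathcal P_g\subset\mathbb R^{2K}$ be defined by the following further inequalities.

1. For each chunk $c$ and each $u$ at distance at least $f$ from its code, require $d_c(u)\ge f$.
2. For each assignment to at most three chunks that violates an equation, require the distances to its codewords to sum to at least $r/4$.
3. For each leaf and each position $i$, let $X$ be the total distance of the leaf's symbol chunks to the encoding of $g_i$. Let $Y$ be the total distance of its position chunks to the encoding of $i$. Require $X\le4RY$.

There are $\Theta(M)$ inequalities, and each depends on at most one entry of $g$.

The encoding of a valid witness lies in $\mathcal P_g$ and has $K$ nonzero coordinates. In particular, in condition 3 either $X=0$ or $4RY\ge Rr\ge X$.

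Conversely, suppose that $x\in\mathcal P_g$ has fewer than $K+f$ nonzero coordinates. Then fewer than $f$ pairs are fractional. By rounding and condition 1, every chunk is within distance $2f$ of a codeword. Since $6f<r/4$, condition 2 shows that the decoded witness satisfies all the equations. At the decoded position of a leaf, condition 3 gives $X\le8R^2f<r/4-2f$, so the decoded symbol is $g_i$. Hence $g$ contains a certificate.

*Amplifying the gap.* Choose a constant $t$ with $(1+f/K)^t\ge12\alpha$. Introduce a variable $x_\pi$ for each node $\pi$ of the complete $2K$-ary tree of depth $t$.

For each internal node $\pi$ and each inequality $\langle a,x\rangle\ge a_0$ defining $\mathcal P_g$, require $\sum_ja_jx_{\pi j}\ge a_0x_\pi$. Equalities are written as two inequalities. Require also that the root variable be at least 1. Give all these constraints weight $H=(2K)^t$. Finally, for each leaf add the constraint $x_\pi\le0$, with weight 1.

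Let $\mathrm{cost}(g)$ be the least possible total weight of violated constraints. The zero vector shows that $\mathrm{cost}(g)\le H$. If $g$ contains a certificate, tensor powers of an encoded witness give $\mathrm{cost}(g)\le K^t$. If it does not, then any point either violates a constraint of weight $H$ or has at least $K+f$ positive children below each positive internal node. In that case $\mathrm{cost}(g)\ge(K+f)^t$.

*Passing to depth.* By Farkas' lemma, an infeasible finite system stays infeasible when its inequalities are loosened slightly. Choose one loosening $\tau>0$ that works for all subsystems and all $g$, and that differs from every right-hand side.

Replace each constraint $\langle a,x\rangle\ge a_0$ by the vector $(a,\tau-a_0)$ with the same weight, and add the vector $(0,1)$ with weight $H$. The total weight $W=M^{1+o(1)}$ does not depend on $g$. Let $\nu_g$ be the normalized distribution. Its dimension is $k=O((2K)^t)=\ln^{O(1)}n$.

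A vector $w$ with negative last coordinate incurs weight at least $H$. A positive multiple of $(x,1)$ incurs the weight of the loosened constraints that $x$ violates. Hence $\mathrm{depth}(\nu_g)=\mathrm{cost}(g)/W$.

Let $\Pi_i$ be the law of $\nu_g$ for $g\sim P_i$, and set $\eta=2K^t/W$ and $\Delta=(K+f)^t/W$. For large $n$ we have $\eta\ge n^{-1-\delta}$ and $6\alpha\eta\le\Delta\le1/2$. Each probability under $\nu_g^{\otimes n}$ has degree at most $n$ in $g$, so the two sample laws coincide by Corollary 9. The same corollary gives the bound under $\Pi_0$, and it gives $\mathbb E_{\Pi_1}\mathrm{depth}(\nu)\le(K^t+HM^{-1/2})/W\le\eta$. ∎
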